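\documentclass[onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\trace}{\mathrm{trace}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jj}{\mathsf{j}}

\begin{document}

\begin{frontmatter}

\title{A finite-time Second Law for quantum port-Hamiltonian systems\\ at arbitrary coupling to Ohmic baths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a finite-time Second Law for driven quantum systems connected to Ohmic resistors, directly from the unitary dynamics. The system is a finite-level system or a circuit with bounded anharmonic terms. It starts uncorrelated with the resistors and is coupled to them through commuting operators. The coupling strength, the positive temperatures and the speed of the driving are arbitrary, and no Markov approximation is made. Up to explicit corrections that vanish as the bandwidth of the resistors grows, the result is the Clausius inequality of endoreversible thermodynamics, in which a resistor $R$ shunted by a capacitance $C$ has thermal conductance $1/RC$. Planck's constant drops out. In this limit, every such cyclic engine obeys the Curzon--Ahlborn bound on power and the associated power--efficiency curve, and erasing a bit into one resistor takes longer than $RC\ln 2$ whatever work is spent. For resistors connected one at a time, a linear engine attains the inequality in the classical limit. The proof uses monotonicity of relative entropy in the manner of the quantum null energy condition.
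\end{abstract}

\end{frontmatter}

\section{Introduction}

Finite-time thermodynamics grew from the remark that heat needs a temperature drop to flow at a finite rate. A machine that draws heat at rate $q_i$ from a bath of temperature $T_i$, through a thermal conductance $k_i$, receives it at temperature $T_i-q_i/k_i$. Its entropy should therefore grow at a rate
\begin{equation}
\sigma\ \geq\ \sum_i \frac{q_i}{T_i-q_i/k_i}.
\label{eq:endo}
\end{equation}
The formulas of Chambadal, Novikov, Curzon and Ahlborn for engines of maximum power follow from this inequality \cite{chambadal,novikov,curzon}. In that theory it rests on two modelling assumptions: the working medium has a temperature, and heat conduction is linear.

Delvenne and Sandberg \cite{DS}, building on \cite{BW}, gave these formulas a dynamical origin within the class of port-Hamiltonian systems. They observe that white Johnson--Nyquist noise would supply infinite power, and that in reality the power is limited by the quantum cut-off of the noise or by engineering constraints. They model the latter by a capacitance $C$ across the resistor $R$, and find that their linear engine sees the conductance $k=1/RC$. For classical Langevin dynamics, \eqref{eq:endo} extends to nonlinear engines by an inequality of Dechant and Sasa \cite[Eq.~(27)]{DechantSasa}.

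These arguments need white noise, and they break down once the quantum cut-off is restored. The noise then has a memory of order $\hbar/T$. Unless the coupling is weak, the engine is entangled with the resistors, has no temperature, and obeys no Lindblad equation. One may ask whether coherence, entanglement or memory allow it to beat \eqref{eq:endo}.

Our main message is that they do not. For finite-level systems, and for circuits with bounded anharmonic terms, coupled through commuting operators to initially thermal Ohmic resistors, Theorem~\ref{thm:main} bounds the entropy production of the exact dynamics from below. When the bandwidth of the resistors tends to infinity, the bound becomes \eqref{eq:endo} with the classical conductance $1/RC$. This covers the driven spin--boson model and Caldeira--Leggett circuits with Josephson junctions, at every damping strength. The constant cannot be improved, since a linear engine attains it in the classical limit.

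A second message concerns the method. An Ohmic bath has a hidden positive `energy', which generates translations of the variable $e^{2\pi Tt/\hbar}$. We show that this structure can take the place of the Markov property in the proof of a thermodynamic trade-off.

The closest earlier results are the following. Trade-offs between heat current and entropy production are known for Markovian dynamics, both classical \cite{SST,DechantSasa} and quantum \cite{ShiraishiSaito,TajimaFuno}, and so are finite-time Landauer bounds \cite{VuSaito}. Funo, Van Vu and Saito \cite{FunoVuSaito} reach non-Markovian systems through a Markovian embedding. For exact unitary dynamics, Shiraishi and Tajima \cite{ShiraishiTajima} bound the efficiency of engines attached to lattice baths. Their bound involves a Lieb--Robinson velocity and a generalized heat capacity, and reduces to Carnot's when that velocity diverges. At strong coupling, Rolandi and Perarnau-Llobet \cite{Rolandi} optimize slow erasure in a solvable model. Shim and Yeo \cite{ShimYeo} observe numerically that exactly solved quantum Brownian Otto cycles stay below the Markovian trade-off. The single-channel bounds of Pendry \cite{Pendry} and Whitney \cite{Whitney} are complementary to ours, as they diverge when $\hbar\to0$ and take no account of $R$ or $C$. We know of no earlier derivation of \eqref{eq:endo} from quantum Hamiltonian dynamics at finite coupling.

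We borrow two ideas from work on the quantum null energy condition. One is to estimate a relative entropy by a variational problem for the positive energy. It is due to Wall \cite{Wall} and was made rigorous in \cite{CeyhanFaulkner,HollandsLongo}. The other is to split a field into many weakly excited ones \cite{Bousso}. What we add is the use of the engine's own Heisenberg operators as trial operators, and an exact identity (Lemma~\ref{lem:identity}) that turns the resulting estimate into heat and capacitance.

Sections~\ref{sec:lossless} and~\ref{sec:dissipative} describe the systems and the resistors. Section~\ref{sec:laws} states the main theorem and outlines its proof. Section~\ref{sec:finite} applies it to heat engines and erasure, and shows that it is tight. The proofs are in the Appendix. Boltzmann's constant equals one throughout.

\section{Lossless quantum port-Hamiltonian systems}
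\label{sec:lossless}

As explained in \cite{DS}, a linear input acts on a lossless system through an additional term in the Hamiltonian. For a current $u_i$ injected into port $i$, this term is $-u_iX_i$, where $X_i$ is the flux across the port. This description carries over to quantum mechanics.

\begin{definition}
\label{def:lossless}
A \emph{lossless quantum port-Hamiltonian system} consists of a Hilbert space $\mathfrak h$, a Hamiltonian $H(t)$, mutually commuting port operators $X_1,\dots,X_m$ and an initial density matrix $\rho_0$, of one of the following two kinds.
\begin{itemize}
\item \emph{Finite-level systems.} The space $\mathfrak h$ is finite-dimensional, and $H(t)$ and $X_i$ are Hermitian matrices.
\item \emph{Circuits.} The space is $\mathfrak h=L^2(\mathbb R^n)\otimes\mathbb C^d$, with fluxes $\phi$ and charges $p=-i\hbar\nabla_\phi$, and
\[
H(t)=\tfrac12p^TC(t)^{-1}p+\tfrac12\phi^T\Lambda(t)\phi+V(t,\phi),\qquad X_i=b_i^T\phi .
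\]
Here $C(t)$ is real positive definite, $\Lambda(t)$ is real symmetric and $b_i\in\mathbb R^n$. The Hermitian $d\times d$ matrix $V$ is bounded together with its first two derivatives in $\phi$. The operator $|\phi|^2+|p|^2$ has a finite second moment in $\rho_0$.
\end{itemize}
All coefficients of $H(t)$ are bounded and piecewise continuous in $t$, uniformly in $\phi$. The \emph{output} of port $i$ is the voltage $v_i(t)=\frac i\hbar[H(t),X_i]$.
\end{definition}

The time dependence of $H$ plays the role of the nonlinear input of \cite{DS}. The term $V$ may describe Josephson junctions, qubits, memories or a coherent feedback controller. The only constraint that we place on the engine is the following one.

\begin{definition}
\label{def:shunt}
Port $i$ is \emph{shunted by} $C_i>0$ if, at all times,
\begin{equation}
\frac1{i\hbar}[X_i,v_i(t)]=\frac1{\hbar^2}[X_i,[H(t),X_i]]\leq\frac1{C_i}.
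\label{eq:shunt}
\end{equation}
\end{definition}

For a circuit the left-hand side is the number $b_i^TC(t)^{-1}b_i$, whatever $\Lambda$ and $V$ are. If a capacitor $C_i$ sits across the port, then $C(t)\succeq C_ib_ib_i^T$, which implies \eqref{eq:shunt}. For a finite-level system, $1/C_i$ is any positive upper bound on the double commutator.

\section{Dissipative quantum port-Hamiltonian systems}
\label{sec:dissipative}

A resistor $R>0$ at temperature $T>0$ is a bath of oscillators \cite{CL}. Its short-circuit current $\xi$ is a centred Gaussian Bose field with Nyquist's spectrum,
\begin{equation}
\langle\xi(\tau)\xi(\tau')\rangle=\frac1{\pi R}\int_{-\infty}^\infty\frac{\hbar\omega}{1-e^{-\hbar\omega/T}}\,e^{-i\omega(\tau-\tau')}\,d\omega .
\label{eq:nyquist}
\end{equation}
We write $\xi(f)=\int f(\tau)\xi(\tau)d\tau$. As usual for an infinite bath \cite{ArakiWoods}, the thermal state is represented by a vector $\Omega$. The free evolution is $e^{-it\cL/\hbar}$, with $\cL\Omega=0$, and the expectation of $\cL$ is the energy of the resistor counted from equilibrium.

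An Ohmic bath is defined through a bandwidth $1/\epsilon$, which is eventually sent to infinity. Fix a smooth probability density $g_1$, compactly supported in $(0,1)$, unimodal and symmetric about $1/2$. Put
\[
g(\tau)=\epsilon^{-1}g_1(\tau/\epsilon),\qquad g^t(\tau)=g(\tau-t),\qquad r(s)=\int g(\tau)g(\tau+s)\,d\tau .
\]
Then $r$ is an even probability density on $[-\epsilon,\epsilon]$, nonincreasing for $s\geq0$.

\begin{definition}
\label{def:process}
A \emph{process} of duration $t_f$ connects a lossless system to independent resistors $(R_i,T_i)$ through piecewise continuous switches $\chi_i(t)\in[0,1]$. It starts from the product of $\rho_0$ and the thermal states. In the interaction picture of the resistors, it evolves under
\begin{equation}
\mathbf H(t)=H(t)-\sum_i\chi_i(t)\,X_i\otimes\xi_i(g^t),\qquad 0\leq t\leq t_f .
\label{eq:total}
\end{equation}
The \emph{contact time} of resistor $i$ is $t_i=\int_0^{t_f}\chi_i^2\,dt$, assumed positive.
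\end{definition}

It is customary to include in $H(t)$ the counterterm $r(0)\sum_i\chi_i^2X_i^2/R_i$, which cancels the static shift caused by the baths \cite{CL}. It commutes with every $X_i$, so it changes neither $v_i$ nor \eqref{eq:shunt}.

\section{The First and Second Law in finite time}
\label{sec:laws}

Let $\rho_f$ be the final state of the system. The \emph{heat} $Q_i$ is the energy lost by resistor $i$, that is, minus the final expectation of $\cL_i$. Let $\Delta U$ be the change of the mean energy of the system, measured before the resistors are connected and after they are disconnected. The First Law gives the extracted work as $W=\sum_iQ_i-\Delta U$. This includes the cost of operating the switches.

Let $\Delta S=S(\rho_f)-S(\rho_0)$ be the change of von Neumann entropy. The Second Law says that the entropy production
\[
\Sigma=\Delta S-\sum_i\frac{Q_i}{T_i}
\]
is nonnegative \cite{ELV,JP}. Our main result bounds it away from zero.

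\begin{theorem}
\label{thm:main}
Consider a process as in Definition~\ref{def:process}, in which port $i$ is shunted by $C_i$. Let $\bar v_i^2$ be the supremum over $[0,t_f]$ of the mean square voltage of port $i$, and put
\begin{equation}
K_i=\frac{t_i}{R_iC_i}\left(1+\frac{\epsilon\,C_i\bar v_i^2}{\hbar}\right).
\label{eq:K}
\end{equation}
Then $Q_i<K_iT_i$ for every $i$, and
\begin{equation}
\Delta S-\sum_i\frac{Q_i}{T_i}\ \geq\ \sum_ie^{-2\pi T_i\epsilon/\hbar}\,\frac{Q_i^2}{T_i\,(K_iT_i-Q_i)} .
\label{eq:main}
\end{equation}
\end{theorem}

No parameter is assumed small. Planck's constant enters through two corrections only, which compare the thermal energy $T_i$ and the electric energy $C_i\bar v_i^2$ with the cut-off energy $\hbar/\epsilon$. Both vanish for an ideal resistor, as the next statement shows.

\begin{proposition}
\label{prop:voltage}
Fix $\hbar$, $t_f$, the resistors, a lossless system, and continuously differentiable switches with $\chi_i(0)=0$. Add the counterterm to $H(t)$. Then $\bar v_i^2=O(\ln(1/\epsilon))$ as $\epsilon\to0$.
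\end{proposition}

To treat single strokes and long-run operation together, we pass to rates. Consider a sequence of processes with the same $R_i,C_i,T_i$, along which $\epsilon/\hbar\to0$ and $\epsilon\bar v_i^2/\hbar\to0$. Everything else may vary, including $t_f$. Suppose that the limits
\[
q_i=\lim\frac{Q_i}{t_f},\qquad \sigma=\lim\frac{\Delta S}{t_f},\qquad k_i=\lim\frac{t_i}{t_f}\,\frac1{R_iC_i}>0
\]
exist and are finite. We call such a limit an \emph{Ohmic regime}. A resistor that is always connected has $k_i=1/R_iC_i$.

\begin{corollary}
\label{cor:endo}
In every Ohmic regime, the effective temperatures $T_i'=T_i-q_i/k_i$ are positive and \eqref{eq:endo} holds, that is, $\sigma\geq\sum_iq_i/T_i'$.
\end{corollary}

Indeed, divide \eqref{eq:main} by $t_f$. The terms on the right are nonnegative and their sum stays bounded, which excludes $q_i=k_iT_i$. The claim then follows from the identity $q/T+q^2/(T(kT-q))=q/(T-q/k)$. The $T_i'$ coincide with the effective temperatures of the linear engine in \cite{DS}, although the system is here not assumed to have any temperature.

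We now outline the proof of Theorem~\ref{thm:main}. The entropy production is the relative entropy between the final joint state and the product of $\rho_f$ with the thermal states. Picture each resistor as a transmission line, whose outgoing wave records the process. If the part of the record emitted before time $\tau$ is discarded, the relative entropy decreases. We estimate how fast it decreases as this cut advances.

In the variable $x=e^{2\pi T\tau/\hbar}$ the thermal state is a vacuum, and translations of $x$ have a positive generator $P$. The rate of decrease is at least $2\pi$ times the amount of $P$ that can be extracted by acting after the cut. This extraction problem is hard for a strongly coupled line. We therefore regard the resistor $R$ as $N$ resistors $NR$ in parallel. This does not change the dynamics, but each of the $N$ lines is now weakly excited, and the problem becomes one of least squares. As a trial solution we cancel a fraction $\lambda$ of the wave emitted after the cut. The result is nonlocal in time, through a kernel $1/(x-x')$. However, the cuts that separate $x$ from $x'$ have total length $|x-x'|$, so integrating over the cut cancels the kernel. Only the heat and the commutator \eqref{eq:shunt} remain.

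\section{Finite-time transformations}
\label{sec:finite}

\subsection{Power and efficiency of quantum heat engines}

Take two resistors with $T_h>T_c$. An Ohmic regime is \emph{cyclic} if $\sigma=0$ and $\Delta U/t_f\to0$. This covers closed cycles, and also long runs in which the energy and entropy of the engine stay bounded. The power is then $w=q_h+q_c$, and the efficiency is $\eta=w/q_h$.

\begin{corollary}
\label{cor:CA}
Let $k=k_hk_c/(k_h+k_c)$ and $\eta_C=1-T_c/T_h$. Every cyclic Ohmic regime with $w>0$ satisfies
\begin{equation}
w\ \leq\ kT_h\,\frac{\eta\,(\eta_C-\eta)}{1-\eta}\ \leq\ k\left(\sqrt{T_h}-\sqrt{T_c}\right)^2 .
\label{eq:CA}
\end{equation}
The second inequality is an equality only at $\eta=1-\sqrt{T_c/T_h}$.
\end{corollary}

To see this, note that the ordinary Second Law gives $q_h>0$ and $0<\eta<1$. With $q_c=-(1-\eta)q_h$, Corollary~\ref{cor:endo} reads $T_c'\leq(1-\eta)T_h'$, which is $q_h/k\leq T_h-T_c/(1-\eta)$. Multiplying by $\eta$ gives the first inequality, and maximizing over $\eta$ gives the second.

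If the two baths are contacted in turn through the same $R$ and $C$, then $k_h+k_c\leq1/RC$, and so $k\leq1/4RC$. The power $(\sqrt{T_h}-\sqrt{T_c})^2/4RC$, found in \cite{DS} within one family of classical linear cycles, therefore bounds all the quantum engines considered here.

A trade-off also holds at finite bandwidth. Let a finite-level engine with uniformly bounded $H(t)$ run for a long time at fixed $\epsilon$, with limiting heat rates and $w>0$. Then $\bar k=\limsup K_h/t_f$ is finite, and $\Sigma/t_f\to q_h(\eta_C-\eta)/T_c$. Keeping only the hot term of \eqref{eq:main}, we get
\[
w\leq e^{2\pi T_h\epsilon/\hbar}\,\bar k\,\frac{T_h^2}{T_c}\,\eta\,(\eta_C-\eta).
\]
This has the form of the Markovian relation of \cite{SST}, and it excludes Carnot efficiency at positive power for these engines at every coupling strength.

\subsection{Erasure and cooling}

Take one resistor and a fixed duration $t_f$, so that $k\leq1/RC$. Solving the inequality of Corollary~\ref{cor:endo} for the heat gives the following.

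\begin{corollary}
\label{cor:landauer}
In an Ohmic regime of duration $t_f$ with one resistor, lowering the entropy of the system by $s>0$ requires $t_f>RCs$, and releases a heat
\[
-Q\ \geq\ \frac{Ts}{1-RCs/t_f}.
\]
\end{corollary}

Thus a bit cannot be erased in a time shorter than $RC\ln2$, however cold the resistor and however large the work. In the other direction, Corollary~\ref{cor:endo} gives $q<T/RC$ with no cyclicity assumption. The power $T/RC$, approached by the optimal linear Maxwell's demon of \cite{DS}, is therefore not exceeded by a quantum demon, even one supplied with a large blank memory.

\subsection{An optimal linear engine}

The bounds are attained as $\hbar\to0$. For a linear circuit this is the same as letting all temperatures become large compared with $\hbar$ times the frequencies of the circuit.

\begin{proposition}
\label{prop:sharp}
Let $R_i,C_i,T_i$, contact times with $\sum_it_i<t_f$, and numbers $T_i'>0$ be given. There is an Ohmic regime with $q_i=k_i(T_i-T_i')$ and $\Delta U\to0$ in which \eqref{eq:endo} is an equality. It is obtained with $\hbar\to0$, from one oscillator with fixed capacitance and variable inductance, connected to the resistors one at a time.
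\end{proposition}

Consequently the conductance $1/RC$ cannot be replaced by a smaller constant, and neither the curve \eqref{eq:CA} nor Corollary~\ref{cor:landauer} can be improved uniformly in $\hbar$. The classical engine behind Proposition~\ref{prop:sharp} is known \cite{DS,DKL,Movilla}. We only verify that the exact quantum dynamics converges to it.

\section{Conclusion}

For the systems of Definition~\ref{def:lossless} and ideal Ohmic resistors, the basic inequality of endoreversible thermodynamics follows from the Schr\"odinger equation. Its thermal conductance is fixed by a commutator, and for this reason it is insensitive to nonlinearity, driving and coupling strength. We have not determined the exact maximum power at a fixed value of $RCT/\hbar$. When this number is small, the limit of \cite{Pendry} should be the more restrictive one, and the crossover between the two bounds remains open.

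\appendix
\section{Proofs}

The first five subsections prove Theorem~\ref{thm:main}, with $\hbar=1$. In the first four, $\mathfrak h$ is finite-dimensional, and we use neither \eqref{eq:shunt} nor the commutation of the $X_i$. Inner products are antilinear in the first argument. We drop the index $i$ when only one resistor is concerned.

\subsection{The resistor as a vacuum}

Put $\alpha=2\pi T$ and $x=x(\tau)=e^{\alpha\tau}$. A test function of $\tau$ is regarded as a function of $x>0$. Consider the Fock space over $L^2((0,\infty),d\nu)$, with vacuum $\Omega$ and annihilation operators $a(\nu)$. For $F\in C_c^\infty(\mathbb R)$, scalar or vector-valued, define
\[
\hat F(\nu)=\int F(x)e^{i\nu x}dx,\qquad (\jj F)(\nu)=\sqrt{\frac\nu{\pi R}}\,\hat F(\nu).
\]
For real $F$ let $\xi(F)=a(\jj F)+a^*(\jj F)$. The two-point function of this field on $x,x'>0$ is
\[
-\frac1{\pi R}\,\frac{dx\,dx'}{(x-x'-i0)^2}=-\frac1{\pi R}\,\frac{(\pi T)^2\,d\tau\,d\tau'}{\sinh^2\pi T(\tau-\tau'-i0)},
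\]
which is \eqref{eq:nyquist}. So the half-line $x>0$ represents the resistor.

The operators $\cL$ and $P$ are the second quantizations of
\[
\jj F\mapsto\jj(i\alpha xF')\qquad\text{and}\qquad \jj F\mapsto\jj(iF')=\nu\,\jj F .
\]
They generate dilations and translations of $x$. We have
\[
\langle\Phi,P\Phi\rangle=\|\mathbf a\Phi\|^2,\qquad\text{where }(\mathbf a\Phi)(\nu)=\sqrt\nu\,a(\nu)\Phi .
\]

For $y\geq0$, let $\mathcal A(y)$ be the von Neumann algebra generated by the $e^{i\xi(F)}$ with $F$ supported in $(y,\infty)$. We call $G$ a \emph{modular Hamiltonian} of a faithful normal state if its modular group is $Z\mapsto e^{-isG}Ze^{isG}$. By the KMS property of \eqref{eq:nyquist}, the vacuum is faithful on $\mathcal A(0)$, with modular Hamiltonian $\cL/T$. This is the simplest case of the Bisognano--Wichmann theorem \cite{BiWi}. After a translation, a modular Hamiltonian for $\mathcal A(y)$ is
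\begin{equation}
G_y=e^{iyP}(\cL/T)e^{-iyP}=\cL/T-2\pi yP .
\label{eq:Gy}
\end{equation}

We use the last equality on the following domain. Purify $\rho_0$ with a second copy of $\mathfrak h$, and let $\psi_0$ be the product of this purification with the vacua. A \emph{polynomial vector} is obtained from a system vector times the vacua by applying a polynomial in the fields $\xi_j(F)$, or is a finite sum of such vectors. Let $\cD$ be the completion of the polynomial vectors in the norm
\[
\|(1+N_B)\Phi\|+\sum_j\big(\|\cL_j\Phi\|+\|P_j\Phi\|\big),
\]
where $j$ runs over all fields present and $N_B$ is their total number operator. The identity \eqref{eq:Gy} holds on polynomial vectors by direct computation, and on $\cD$ because $G_y$ is closed.

A \emph{Weyl polynomial} is a finite sum of terms $E\otimes\exp(i\sum_j\xi_j(F_j))$, with $E$ a matrix on $\mathfrak h$. Conjugation by such an exponential changes each of $N_B,\cL_j,P_j$ by a constant and a term linear in $a,a^*$. Its power series converges in $\cD$ on polynomial vectors. Hence a Weyl polynomial $Y$ is a bounded operator on $\cD$, and $e^{isY}$ is an entire function of $s$ with values in the bounded operators on $\cD$.

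Let $U(t,s)$ be the propagator of \eqref{eq:total}, and $\psi=U(t_f,0)\psi_0$. The $n$th term of the Dyson series of $\psi$ has $\cD$-norm at most $c^{n+1}/\sqrt{n!}$, so $\psi\in\cD$. For $\tau\geq-\infty$ put
\[
\cM_\tau=B(\mathfrak h)\otimes\bigotimes_i\mathcal A_i(x_i(\tau)).
\]
The function $g^s$ is supported after time $s$. Thus $U(t_f,t)$, a strong limit of products of exponentials of the terms of \eqref{eq:total} at times $s\geq t$, belongs to $\cM_t$. The bounded self-adjoint operators
\begin{equation}
A(\tau)=\int_0^{t_f}g(\tau-t)\chi(t)\,U(t_f,t)XU(t_f,t)^*\,dt
\label{eq:A}
\end{equation}
are smooth and compactly supported in $\tau$, and both $A(\tau)$ and $\dot A(\tau)$ lie in $\cM_{\tau-\epsilon}$. Commuting $a(\nu)$ through the Dyson series gives
\begin{equation}
a(\nu)\psi=i\,\jj(A\psi)(\nu).
\label{eq:pull}
\end{equation}

For $z$ a vector-valued $L^2$ function of $x$, define the bounded quadratic form
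\[
\cP(z)=\frac1{\pi R}\int_0^\infty\|\hat z(\nu)\|^2d\nu .
\]
Integration by parts gives $\|\sqrt\nu\,\jj F\|^2=\cP(F')$. We put $u(x)=\partial_xA\,\psi$, so that $\langle\psi,P\psi\rangle=\cP(u)$.

\subsection{Relative entropy}

Let $D_\cM(\Phi\|\omega)$ be Araki's relative entropy, on the algebra $\cM$, between the state of a unit vector $\Phi$ and a state $\omega$. It is nonnegative, it does not increase under restriction to a subalgebra, and it is unchanged when both states are tensored with the same state \cite[Ch.~5]{OP}. We need the following form of the standard entropy balance (compare \cite{JP}).

\begin{lemma}
\label{lem:balance}
Let $\omega$ be a faithful normal state on $\cM$ with modular Hamiltonian $G$, and let $U\in\cM$ be unitary. If $\Phi$ and $U\Phi$ are in the domain of $G$ and $D_\cM(\Phi\|\omega)<\infty$, then
\[
D_\cM(U\Phi\|\omega)=D_\cM(\Phi\|\omega)+\langle U\Phi,GU\Phi\rangle-\langle\Phi,G\Phi\rangle .
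\]
\end{lemma}

\begin{proof}
The vectors $\Phi$ and $U\Phi$ define the same state on the commutant of $\cM$. Let $\Delta$ be the spatial derivative of $\omega$ with respect to that state, acting on the closure of $\cM\Phi$. Let $\mu$ and $\mu_U$ be the spectral measures of $-\ln\Delta$ in $\Phi$ and $U\Phi$. We use three facts from \cite[Chs.~4--5]{OP}. The group $\Delta^{is}$ implements the modular group of $\omega$. The means of $\mu$ and $\mu_U$ are the two relative entropies. Both measures give $e^{-\lambda}$ an integral at most one, so their negative parts have finite means.

The characteristic functions are $\hat\mu(s)=\langle\Phi,\Delta^{-is}\Phi\rangle$ and
\[
\hat\mu_U(s)=\langle\zeta_s,\Delta^{-is}\Phi\rangle,\qquad \zeta_s=e^{isG}U^*e^{-isG}U\Phi .
\]
We have $\zeta_0=\Phi$, and $\zeta_s$ is norm differentiable at $0$ with derivative $iG\Phi-iU^*GU\Phi$. Since $\mu$ has a finite mean, $\hat\mu_U'(0)$ exists and equals $i$ times the right-hand side of the lemma. If a characteristic function has derivative $im$ at $0$, the means truncated to $[-L,L]$ converge to $m$ as $L\to\infty$ \cite[XVII.2a]{Feller}. As the negative part of $\mu_U$ has a finite mean, the mean of $\mu_U$ is this limit.
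\end{proof}

Fix an invertible density matrix $\rho$ on $\mathfrak h$. Let $\omega$ be its product with the vacua, and put $D(\tau)=D_{\cM_\tau}(\psi\|\omega)$. Apply Lemma~\ref{lem:balance} to $\cM_{-\infty}$, $\psi_0$ and $U(t_f,0)$, with $G=-\ln\rho+\sum_i\cL_i/T_i$. This gives
\begin{equation}
D(-\infty)=\Sigma+\trace\rho_f(\ln\rho_f-\ln\rho).
\label{eq:Dinf}
\end{equation}
In particular every $D(\tau)$ is finite. The last term can be made arbitrarily small by the choice of $\rho$.

\subsection{Advancing the cut}

For each resistor, let $\mathcal Z_i(\tau)$ be the $L^2$-closure of the finite sums
\begin{equation}
z(x)=\sum_lF_l'(x)\,B_l\psi ,
\label{eq:z}
\end{equation}
where the $F_l$ are real test functions supported in $(x_i(\tau),\infty)$ and the $B_l\in\cM_\tau$ are self-adjoint Weyl polynomials. Put
\[
\mathcal E_i(\tau)=\sup_{z\in\mathcal Z_i(\tau)}\big[\cP_i(u_i)-\cP_i(u_i+z)\big].
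\]
This function is nonnegative, bounded and nonincreasing, and it does not depend on $\rho$.

\begin{lemma}
\label{lem:cut}
For $\tau<\tau'$ we have $D(\tau)-D(\tau')\geq2\pi\sum_i\big(x_i(\tau')-x_i(\tau)\big)\mathcal E_i(\tau')$.
\end{lemma}

\begin{proof}
To each field $\xi_i$ adjoin $N-1$ uncoupled copies in their vacuum, cut at the same point as $\xi_i$. This leaves $D(\tau)$ and $D(\tau')$ unchanged. A real orthogonal transformation of these $N$ fields gives independent fields $\xi_{i1},\dots,\xi_{iN}$ with $\xi_i=s\sum_j\xi_{ij}$, where $s=N^{-1/2}$. It preserves the vacuum, and the algebra generated by all $N$ fields on a common half-line. We still write $\psi$ for the final state. By the Dyson series, it lies in the space $\cD$ of the fields $\xi_{ij}$.

Advance the cuts of the fields $\xi_{ij}$ from $x_i(\tau)$ to $x_i(\tau')$, one field at a time. Consider the step that concerns $\xi_{ij}$, and let $\cM^-\supset\cM^+$ be the algebras before and after it. By \eqref{eq:Gy}, their modular Hamiltonians satisfy $G^--G^+=2\pi\delta_iP_{ij}$ on $\cD$, where $\delta_i=x_i(\tau')-x_i(\tau)$. Let $Y\in\cM^+$ be a self-adjoint Weyl polynomial, and put $\psi_Y=e^{isY}\psi\in\cD$. Apply Lemma~\ref{lem:balance} to both algebras and subtract. Since $D_{\cM^-}(\psi_Y\|\omega)\geq D_{\cM^+}(\psi_Y\|\omega)$, we obtain
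\begin{equation}
D_{\cM^-}(\psi\|\omega)-D_{\cM^+}(\psi\|\omega)\geq2\pi\delta_i\big(\langle\psi,P_{ij}\psi\rangle-\langle\psi_Y,P_{ij}\psi_Y\rangle\big).
\label{eq:ant}
\end{equation}

We can write $\xi_{ij}=s\xi_i+\sqrt{1-s^2}\,\xi^\perp$, where $\xi^\perp$ is a normalized real combination of the uncoupled copies. Hence
\[
\langle\Phi,P_{ij}\Phi\rangle=\big\|s\,\mathbf a_i\Phi+\sqrt{1-s^2}\,\mathbf a^\perp\Phi\big\|^2,\qquad \mathbf a^\perp\psi=0 ,
\]
and in particular $\langle\psi,P_{ij}\psi\rangle=s^2\cP_i(u_i)$. Given $z\in\mathcal Z_i(\tau')$ of the form \eqref{eq:z}, and $\beta>0$, choose
\[
Y=\sum_lB_l\,\beta^{-1}\sin\big(\beta\xi^\perp(F_l)\big).
\]
This is self-adjoint, because $B_l$ commutes with $\xi^\perp$. It belongs to the algebra in which all cuts have been advanced, hence to $\cM^+$. Expand $\psi_Y=\psi+isY\psi+O(s^2)$ in the space $\cD$ of the original fields and $\xi^\perp$. Up to unitary equivalence, this space, $\psi$ and $Y$ do not depend on $j$ or $N$. Therefore, with a constant independent of $j$ and $N$,
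\[
\langle\psi_Y,P_{ij}\psi_Y\rangle=s^2\big\|\mathbf a_i\psi+i\,\mathbf a^\perp Y\psi\big\|^2+O(s^3).
\]
Add the inequalities \eqref{eq:ant} over all steps and let $N\to\infty$. The left-hand sides telescope to $D(\tau)-D(\tau')$. On the right, resistor $i$ contributes
\[
2\pi\delta_i\Big(\cP_i(u_i)-\big\|\mathbf a_i\psi+i\,\mathbf a^\perp Y\psi\big\|^2\Big).
\]
Finally,
\[
a^\perp(\nu)Y\psi=\sum_l(\jj F_l)(\nu)\,B_l\cos\big(\beta\xi^\perp(F_l)\big)\psi .
\]
As $\beta\to0$ the cosines tend strongly to one. By \eqref{eq:pull}, the squared norm tends to $\|\sqrt\nu\,\jj(A_i\psi+\sum_lF_lB_l\psi)\|^2=\cP_i(u_i+z)$. The function $z$ is chosen separately for each resistor, and $\cP_i$ is continuous, so we may take the suprema.
\end{proof}

Sum Lemma~\ref{lem:cut} over finer and finer partitions of longer and longer intervals. Using $0\leq D(\tau)\leq D(-\infty)$ and \eqref{eq:Dinf}, we get
\begin{equation}
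\Sigma\geq2\pi\sum_i\int_{-\infty}^\infty\mathcal E_i(\tau)\,dx_i(\tau).
\label{eq:integrated}
\end{equation}

\subsection{Integration over the cut}

For real $\lambda$ and $y>0$, put $h_y(x)=1-\lambda\mathbf 1_{x>y}$. We claim that
\begin{equation}
\mathcal E(\tau)\geq\cP(u)-\cP(h_yu)\qquad\text{for }y=x(\tau+\epsilon)=e^{\alpha\epsilon}x(\tau).
\label{eq:trial}
\end{equation}
For $x>y$, the vector $u(x)$ is obtained from $\psi$ by a self-adjoint element of $\cM_\tau$. By Kaplansky's density theorem, it lies in the closed real span of the vectors $B_l\psi$ allowed in \eqref{eq:z}. The derivatives $F'$ are dense in the real space $L^2(x(\tau),\infty)$, since only constants are orthogonal to all of them. So $-\lambda\mathbf 1_{x>y}u\in\mathcal Z(\tau)$, which proves \eqref{eq:trial}.

\begin{lemma}
\label{lem:identity}
Let $\Gamma=\frac2R\int\im\langle A(\tau)\psi,\dot A(\tau)\psi\rangle\,d\tau$. Then
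\[
2\pi\int_0^\infty\big[\cP(u)-\cP(h_yu)\big]dy=-(2\lambda-\lambda^2)\frac QT-\lambda^2\Gamma .
\]
\end{lemma}

\begin{proof}
The function $c(x,x')=\im\langle u(x),u(x')\rangle/(x-x')$ is smooth, symmetric and compactly supported in $(0,\infty)^2$. We have $\int_0^\infty e^{-i\nu s}d\nu=\pi\delta(s)-i\,\mathrm{p.v.}(1/s)$. Hence, for real $h$,
\begin{equation}
\cP(hu)=\frac1R\int h^2\|u\|^2dx+\frac1{\pi R}\iint h(x)h(x')\,c(x,x')\,dx\,dx' .
\label{eq:kernel}
\end{equation}
This holds first for smooth $h$, and then for bounded $h$ by $L^2$-continuity.

By \eqref{eq:pull},
\[
-Q=\langle\jj(A\psi),\jj(i\alpha xu)\rangle=\frac\alpha{\pi R}\int_0^\infty\langle\hat u,\widehat{xu}\rangle\,d\nu .
\]
This number is real, so polarization of \eqref{eq:kernel} gives
\begin{equation}
-\frac Q{2\pi T}=\frac1R\int x\|u\|^2dx+\frac1{\pi R}\iint\frac{x+x'}2\,c(x,x')\,dx\,dx' .
\label{eq:heat}
\end{equation}
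Since $\int\mathrm{sgn}(x-x')u(x')dx'=2A\psi$, evaluated at $x$, we also have
\begin{equation}
\frac1R\iint|x-x'|\,c(x,x')\,dx\,dx'=\frac2R\int\im\langle u,A\psi\rangle\,dx=-\Gamma .
\label{eq:gamma}
\end{equation}
Finally, for $x,x'>0$,
\[
\int_0^\infty\big[1-h_y(x)h_y(x')\big]dy=\lambda(x+x')-\lambda^2\min(x,x')=(2\lambda-\lambda^2)\frac{x+x'}2+\frac{\lambda^2}2|x-x'| .
\]
Integrate the difference of two instances of \eqref{eq:kernel} over $y$, and substitute \eqref{eq:heat} and \eqref{eq:gamma}.
\end{proof}

In \eqref{eq:trial} we have $dx(\tau)=e^{-\alpha\epsilon}dy$. Combining \eqref{eq:integrated}, \eqref{eq:trial} and Lemma~\ref{lem:identity}, we obtain for all real $\lambda_i$
\begin{equation}
\Sigma\geq\sum_ie^{-2\pi T_i\epsilon}\left[-2\lambda_i\frac{Q_i}{T_i}-\lambda_i^2\Big(\Gamma_i-\frac{Q_i}{T_i}\Big)\right].
\label{eq:lambda}
\end{equation}

\subsection{End of the proof of Theorem~\ref{thm:main}}

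Write $X(t)=U(t,0)^*XU(t,0)$, and use the Heisenberg picture for $v(t)$ as well. Brackets denote expectations in $\psi_0$. By \eqref{eq:A},
\[
A(\tau)\psi=U(t_f,0)\int g(\tau-t)\chi(t)X(t)\psi_0\,dt .
\]
Thus $Q$ and $\Gamma$ are integrals of the two-point function $\langle X(t)X(s)\rangle$ against bounded kernels on $[0,t_f]^2$.

\emph{Extension of \eqref{eq:lambda} to circuits.} Let $N_S$ be the number operator of the oscillators $(\phi,p)$, and $\mathsf N=1+N_S+N_B$. The Hamiltonian \eqref{eq:total} is the sum of $V$ and a quadratic expression in creation and annihilation operators. By the assumptions on $V$,
\[
\|\mathbf H(t)\Phi\|+\|[\mathsf N,\mathbf H(t)]\Phi\|\leq c\|\mathsf N\Phi\| .
\]
The commutator theorem \cite[Thm.~X.37]{RS} and \cite{Kato} give a unitary propagator, and $\psi(t)=U(t,0)\psi_0$ satisfies $\|\mathsf N\psi(t)\|\leq e^{ct}\|\mathsf N\psi_0\|$. In particular $\bar v_i^2$ is finite.

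Let $\Pi_n$ be the projection onto $N_S\leq n$. Consider the finite-level process with Hamiltonian $\Pi_n\mathbf H\Pi_n$, started from the normalized vector $\Pi_n\psi_0$. It satisfies \eqref{eq:lambda}. Its state $\psi_n(t)$ obeys the same bound in $\mathsf N$, because $\Pi_n$ commutes with $\mathsf N$. Duhamel's formula gives
\[
\|\psi_n(t)-\Pi_n\psi(t)\|\leq o(1)+c\int_0^t\|(1-\Pi_n)\mathsf N\psi(s)\|\,ds\to0 .
\]
By interpolation, $\mathsf N^{1/2}(\psi_n(t)-\psi(t))\to0$. The same estimate shows that the propagators converge strongly. So the two-point functions converge boundedly, \eqref{eq:pull} passes to the limit, and $Q_i$ and $\Gamma_i$ converge. The entropy is trace-norm continuous on states of bounded mean $N_S$ \cite{Wehrl}, so $\Delta S$ converges too. Hence \eqref{eq:lambda} holds for circuits.

\emph{Bound on $\Gamma$.} The function $m(s)=-s\,r'(s)$ is a probability density on $[-\epsilon,\epsilon]$. Since $\int g(\tau-t)\dot g(\tau-s)d\tau=r'(t-s)$,
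\begin{equation}
\Gamma=\frac1R\iint\chi(t)\chi(s)\,m(t-s)\,\frac{2\,\im\langle X(t)X(s)\rangle}{s-t}\,dt\,ds .
\label{eq:sumrule}
\end{equation}
The port operators commute with the coupling terms of \eqref{eq:total}, so $\dot X(t)=v(t)$. Consequently
\[
2\,\im\langle X(t)X(s)\rangle=\int_t^s\left(\frac1i\big\langle[X(s'),v(s')]\big\rangle-2\int_t^{s'}\im\langle v(s'')v(s')\rangle\,ds''\right)ds' .
\]
The quotient in \eqref{eq:sumrule} therefore differs by at most $|s-t|\bar v^2$ from a time average of the expectation of \eqref{eq:shunt}. On the support of $m$ it is at most $1/C+\epsilon\bar v^2$. As $\iint\chi(t)\chi(s)m(t-s)\leq\int\chi^2$, we conclude that $\Gamma_i\leq K_i$.

We may thus replace $\Gamma_i$ by $K_i$ in \eqref{eq:lambda}. The right-hand side is bounded above in each $\lambda_i$, and $K_i>0$. This forces $K_i-Q_i/T_i>0$. The choice $\lambda_i=-Q_i/(K_iT_i-Q_i)$ gives \eqref{eq:main}. \qed

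\subsection{Proof of Proposition~\ref{prop:voltage}}

We restore $\hbar$. For a finite-level system, $v_i$ is bounded independently of $\epsilon$. For a circuit, put $\tilde X_i(t)=\chi_i(t)X_i(t)$. By \eqref{eq:nyquist}, $[\xi(f_1),\xi(f_2)]=\frac{2i\hbar}R\int f_1\dot f_2\,d\tau$. Hence
\[
U(t,0)^*\xi_i(g^t)U(t,0)=\xi_i(g^t)-\frac2{R_i}\int_0^tr'(t-s)\tilde X_i(s)\,ds .
\]
Integrate by parts. The boundary term at $0$ vanishes, and the one at $t$ is cancelled by the counterterm. The Heisenberg equations become $\dot\phi=C^{-1}p$ and
\begin{equation}
\begin{aligned}
p(t)={}&p(0)-\int_0^t(\Lambda\phi+\nabla V)\,ds+\sum_ib_iZ_i(t)\\
&-\sum_i\frac{2b_i}{R_i}\int_0^t\chi_i(s)\int_0^sr(s-s')\dot{\tilde X}_i(s')\,ds'\,ds .
\end{aligned}
\label{eq:langevin}
\end{equation}
Here $Z_i(t)=\xi_i(f_t)$, with $f_t=g*(\chi_i\mathbf 1_{[0,t]})$.

The Fourier transform of $\chi_i\mathbf 1_{[0,t]}$ is $O(1/(1+|\omega|))$, and $|\hbar\omega/(1-e^{-\hbar\omega/T})-T|\leq\hbar|\omega|$. So, uniformly in $t$ and $s$,
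\begin{equation}
\langle Z_i(t)Z_i(s)\rangle=\frac{2T_i}{R_i}\int_0^{\min(t,s)}\chi_i^2+O\big(\epsilon+\hbar\ln(1/\epsilon)\big).
\label{eq:Z}
\end{equation}
The operator $\dot{\tilde X}_i$ is linear in $(\phi,p)$, $\nabla V$ is bounded, and $\int r=1$. Thus \eqref{eq:langevin} is a Volterra equation whose kernel is bounded uniformly in $\epsilon$. Gronwall's lemma gives
\[
\|\phi(t)\psi_0\|+\|p(t)\psi_0\|\leq c\Big(1+\sup_{i,s}\|Z_i(s)\psi_0\|\Big),
\]
and \eqref{eq:Z} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Choose smooth switches with disjoint supports in $(0,t_f)$ and the given contact times, and put $\gamma_i=\chi_i^2/R_iC_i$. Choose a smooth function $\theta(t)>0$ that equals $T_i'$ on the support of $\chi_i$, with $\theta(t_f)=\theta(0)$. Define $\ell$ by $\ell(0)=0$ and
\begin{equation}
\dot\theta=\dot\ell\,\theta+\sum_i\gamma_i(T_i-\theta).
\label{eq:theta}
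\end{equation}
Take $H=\frac12p^2+\frac12\omega(t)^2\phi^2$ plus the counterterm, with $\omega(t)=Me^{\ell(t)}$, and $X_i=\phi/\sqrt{C_i}$. Then \eqref{eq:shunt} is an equality. Start from the Gibbs state at temperature $\theta(0)$. We first let $\hbar\to0$ with $\epsilon=\hbar^2$, in fixed units, and then let $M\to\infty$.

\emph{The limit $\hbar\to0$.} Equation \eqref{eq:langevin} is now linear. Its Volterra operator converges in norm on $C[0,t_f]$, and so does its solution operator. By \eqref{eq:Z}, the two-point functions of $(\phi,p)$ converge uniformly to those of the classical system
\begin{equation}
\dot\phi=p,\qquad dp=-\omega^2\phi\,dt-\sum_i\frac{\chi_i}{R_iC_i}(\chi_ip+\dot\chi_i\phi)\,dt+\sum_i\sqrt{2\gamma_iT_i}\,dB_i ,
\label{eq:classical}
\end{equation}
where the $B_i$ are independent Brownian motions. In particular $\bar v_i^2$ stays bounded, so $\epsilon\bar v_i^2/\hbar\to0$. The state is Gaussian. Its entropy change therefore converges to the change of $\frac12\ln\det$ of the classical covariance.

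Written in the variable $\tau$, equations \eqref{eq:heat} and \eqref{eq:gamma} give
\[
Q=T\Gamma-\frac1R\int\|\dot A\psi\|^2d\tau-\frac T{R\hbar}\iint\kappa(\tau-\tau')\,\im\langle\dot A(\tau)\psi,\dot A(\tau')\psi\rangle\,d\tau\,d\tau',
\]
with $\kappa(s)=\coth(\pi Ts/\hbar)-\mathrm{sgn}\,s$. We show that the last term vanishes in the limit. The functions $f_t$ are uniformly bounded and of uniformly bounded variation, so $[Z_i(t),Z_i(s)]=O(\hbar)$. By linearity, $[\dot{\tilde X}(t),\dot{\tilde X}(s)]=O(\hbar)$. The imaginary part above is this commutator, divided by $2i$ and smoothed by $g$ in both variables. It vanishes on the diagonal, so it is at most $c\hbar\min(1,|\tau-\tau'|/\epsilon)$ in modulus. The last term is thus $O(\hbar\ln(1/\hbar))$.

By \eqref{eq:sumrule} and the estimate that follows it, $\Gamma_i\to\int\gamma_i\,dt$. Hence
\[
Q_i\to T_i\int\gamma_i\,dt-\frac1{R_iC_i}\int\mathbf E(\chi_ip+\dot\chi_i\phi)^2\,dt .
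\]

\emph{The limit $M\to\infty$.} In the coordinates $(\omega\phi,p)$, the drift matrix of \eqref{eq:classical} is the sum of a rotation of speed $\omega$, the matrix $\mathrm{diag}(\dot\ell,-\sum_i\gamma_i)$, and a term $O(1/M)$. Pass to the rotating frame. The coefficients of the covariance equation are then bounded, and they converge weakly to their angular averages by the Riemann--Lebesgue lemma. The covariance therefore converges uniformly to the solution of
\[
\dot\Theta=\Big(\dot\ell-\sum_i\gamma_i\Big)\Theta+\sum_i\gamma_iT_i\,I,\qquad\Theta(0)=\theta(0)I .
\]
By \eqref{eq:theta}, this solution is $\theta(t)I$. It follows that $\Delta U\to0$, that $Q_i\to t_i(T_i-T_i')/R_iC_i$, and that
\[
\Delta S\to\big[\ln\theta-\ell\big]_0^{t_f}=\sum_i\int\gamma_i\,\frac{T_i-\theta}{\theta}\,dt=\sum_i\frac{\lim Q_i}{T_i'} .
\]
A diagonal sequence in $(M,\hbar)$ gives the required Ohmic regime. When the last sum is zero, $\ell(t_f)=0$, so the inductance also returns to its initial value. \qed

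\end{document}
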